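# Tight Round Bounds for Screening-Based Joint Estimators of Multiple Related Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Elementary estimators learn sparse Gaussian Graphical Models (sGGMs) by thresholding the sample covariance once instead of iterating. We determine when one such round is enough and how many rounds are needed otherwise. Consider $K$ tasks with $n$ samples each, a shared graph of degree $d$ on $p$ variables, and condition number $O(M)$. The goal is to estimate one precision entry to accuracy $\kappa$. We assume $p\ge d^{2+\epsilon}$, $n\ge d^{1+\epsilon}$ and $\kappa\lesssim1/M$, with $1/\kappa$ and $\log(pK)$ at most a small power of $d$. We prove three results.

1. For estimators that admit variables through significance tests on small sets, and may compute anything from the admitted variables, the optimal number of rounds is $\Theta(\sqrt M\log(1/\kappa))$ if $n\sqrt K\le d^{2-\epsilon}$. It is one if $n\sqrt K\ge d^{2+\epsilon}$.
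2. For $K=1$, the same holds for arbitrary statistical query algorithms that make at most $\exp(d^{\epsilon/4})$ queries.
3. If $n\sqrt K\le d^{2-\epsilon}$ and $\kappa$ is polynomially small in $d$, polynomials of degree $d^{\Omega(1)}$ in the data cannot detect an edge that an accelerated gradient method detects in polynomial time.

The lower bounds concern these three models of computation and use no hardness conjecture.

## 1 Introduction

Many biological studies measure the same $p$ variables under $K$ conditions, with few samples per condition. A standard analysis fits one sGGM per condition and ties the graphs together. Penalized likelihood does this with an iterative solver, which is expensive for large $p$. Wang, Gao and Qi [1] proposed a different route, FASJEM, built on the elementary estimators of [2]. It thresholds each sample covariance, inverts the result, and then treats the entries separately.

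The hope behind this line of work is that iteration can be dropped at no statistical cost. The known guarantees fall short of that. For a covariance matrix with $d$ nonzeros per row, the analysis in [2] needs $n\gtrsim d^2\log p$. Iterative methods reach constant accuracy on well-conditioned models from $n\gtrsim d\log p$ samples [3]. Could a better formula close this gap? Could a few extra rounds, or many related tasks?

We answer these questions in the parameter range (C-Range) of Section 2.

- **Iteration is necessary.** If $n\sqrt K\le d^{2-\epsilon}$, every screening estimator needs $\Omega(\sqrt M\log(1/\kappa))$ rounds. This class includes FASJEM when its threshold is above the per-task noise level. (Section 5.1)
- **The bound is tight.** A restarted accelerated gradient method attains it. Raising $n\sqrt K$ from $d^{1+\epsilon}$ to $d^{2-\epsilon}$ therefore saves at most a constant factor in the number of rounds. (Sections 3.1 and 5.1)
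- **The benefit of joint learning.** If $n\sqrt K\ge d^{2+\epsilon}$, one round suffices, without assuming a sparse covariance. Related tasks can thus replace repeated screening, and the quantity that governs this is $n\sqrt K$ rather than $n_{tot}=nK$. (Sections 3.2 and 5.1)
- **Arbitrary statistics.** For one task, the same dichotomy holds for statistical query algorithms, whose queries may involve all variables at once. (Section 5.2)
- **Polynomial formulas.** Below the threshold, and for polynomially small $\kappa$, polynomials of degree $d^{\Omega(1)}$ in the raw data also fail. (Section 5.3)

*Att:* Numbers that begin with "S:" refer to the appendix, which contains the main proofs.

*Notations:* Task $i$ has an $n\times p$ data matrix $X^{(i)}$ with independent $N(0,\Sigma^{(i)})$ rows. Its precision matrix is $\Omega^{(i)}$ and $\widehat\Sigma^{(i)}=X^{(i)T}X^{(i)}/n$. For $T\subset[p]$, $X_T$ collects the columns $T$ of all tasks. We put $s=d+1$. The letter $C$ denotes absolute constants, and $o(1)$ refers to $d\to\infty$ with $\epsilon$ fixed.

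## 2 Background

**Multi-task sGGM:** Let $\mathcal C(p,d,M)$ be the set of $K$-tuples of models such that $M^{-1}I\preceq\Sigma^{(i)}\preceq2I$ for all $i$, and the union of the graphs of the $\Omega^{(i)}$ has maximum degree at most $d$. An estimate is *$\kappa$-accurate* if
$$\frac1K\sum_{i=1}^K\big(\widehat\Omega^{(i)}_{12}-\Omega^{(i)}_{12}\big)^2\le\kappa^2 .$$
Lower bounds for this single entry also apply to the whole matrix. Our upper bounds estimate the whole first column in $\ell_2$, and different columns can be run in parallel.

**Screening estimators:** An elementary estimator looks at a few columns at a time, discards what resembles noise, and computes with the rest. The next definition allows this to be repeated.

**Definition 2.1.** A *screening estimator of order $k$* starts from $S_0=\{1,2\}$. Its *state* after round $r$ consists of $S_0,\dots,S_r$, the list of tests that have fired, and the raw data $X_{S_r}$.

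In round $r$ it evaluates one binary test for every nonempty $T\subset[p]\setminus S_{r-1}$ with $|T|\le k$. The test may be any measurable function of $T$, $X_T$ and the previous state. Then $S_r$ is the union of $S_{r-1}$ with all $T$ whose test fires. The output is any measurable function of the final state.

The estimator has *level $\alpha$* if the following holds for every state, every $T$, every $v\in T$ and every value of $X_{T\setminus v}$. When $X_v$ is filled with independent standard normals, the test fires with probability at most $\alpha p^{1-|T|}$.

Level $1/p$ is the Bonferroni calibration. No limit is placed on the computation done with the admitted variables.

**Statistical queries:** For $K=1$ and a function $\phi:\mathbb R^p\to[0,1]$ with mean $q$, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q$ [4]. This is the accuracy of an average of $n$ samples. The queries of each round may depend on earlier rounds and on internal randomness. Computation is again unlimited.

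**Parameter range:** Fix $\epsilon\in(0,1/2)$ and put $c=\epsilon/40$. Let $\kappa_0$ be a sufficiently small absolute constant. Throughout, $d$ is sufficiently large and

**(C-Range)** $\quad p\ge d^{2+\epsilon},\quad n\ge d^{1+\epsilon},\quad \log(pK)\le d^c,\quad M\ge2,\quad d^{-c}\le\kappa\le\kappa_0/M.$

We write
$$L=\big\lfloor\sqrt M\log(1/\kappa)/40\big\rfloor .$$
Then $L\ge4$, $L\ge\sqrt M\log(1/\kappa)/80$, and $L,M\le d^c$.

## 3 Method: two estimators and a hard instance

For one task, $\omega=\Omega e_1$ minimizes $g(w)=\frac12w^T\Sigma w-w_1$. This vector is $s$-sparse, satisfies $\|\omega\|_2\le M$, and has second entry $\Omega_{12}$.

### 3.1 Method I: accelerated screening

**Algorithm 1** (run for each task). Set $w=0$ and $\varrho=M$. While $\varrho>\kappa$:

1. Let $\mathcal Q=\{x:\|x-w\|_2\le\varrho,\ \|x-w\|_1\le\sqrt{2s}\,\varrho\}$.
2. Starting from $w$, run $\lceil C\sqrt M\rceil$ steps of Nesterov's method for $g$ on $\mathcal Q$, in the approximate-gradient form of [5].
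3. Keep the $s$ largest entries of the result as the new $w$, and halve $\varrho$.

This uses $R=O(\sqrt M\log(1/\kappa))$ gradients. Split each task's rows into $R$ batches of size $n'=\lfloor n/R\rfloor$, one per round.

If task $i$ needs the gradient at $x^{(i)}$, let $y^{(i)}=X^{(i)}x^{(i)}$ on the current batch. The test $\{v\}$ fires if, for some $i$,
$$|\langle X^{(i)}_v,y^{(i)}\rangle|>\|y^{(i)}\|_2\sqrt{2\log(2pK)} .\tag{3.1}$$
Coordinate $v$ of the approximate gradient is $\langle X^{(i)}_v,y^{(i)}\rangle/n'-\mathbf 1\{v=1\}$ if $v\in S_r$, and zero otherwise.

### 3.2 Method II: one-round group screening

For a pair $u,v$, let $\xi_i$ and $\xi_i'$ be the averages of $\operatorname{sign}(X^{(i)}_{tu})\operatorname{sign}(X^{(i)}_{tv})$ over two disjoint sets of $\lfloor n/2\rfloor$ rows $t$. Here $\operatorname{sign}(0)=1$. Put
$$Y_{uv}=\sum_{i=1}^K\xi_i\xi_i',\qquad\theta=C\big(\sqrt{K\log p}+\log p\big)/n .$$
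The test $\{u,v\}$ fires if $Y_{uv}>\theta$. The test $\{v\}$ fires if $\max(Y_{1v},Y_{2v})>\theta$. With $S=S_1$, each task then outputs
$$\widehat w\in\operatorname*{argmin}_{w\in\mathcal K,\ \operatorname{supp}w\subset S}\tfrac12w^T\widehat\Sigma w-w_1,\qquad\mathcal K=\{w:\|w\|_2\le M,\ \|w\|_1\le\sqrt s\,M\}.\tag{3.2}$$
FASJEM pools the tasks after inversion. Here they are pooled at the thresholding step.

### 3.3 The hidden chain

All three lower bounds use one construction. Take $2L$ *positions* with $m$ *slots* each, where $2Lm+1\le d$. Add two *terminals*, the variables $1$ and $2$. Put $a=(1-1/M)/2$ and draw these edges:

- terminal $1$ to every slot of position $1$, and terminal $2$ to every slot of position $2L$, with weight $a/\sqrt m$;
- every slot of position $j$ to every slot of position $j+1$, with weight $a/m$.

The *bridge* $E^*$ consists of the edges between positions $L$ and $L+1$. Let $F_1$ be the set of all edges and $F_0=F_1\setminus E^*$. Position $j$ lies in *layer* $\min(j,2L+1-j)$, and the terminals lie in layer $0$.

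A *chain model* is specified by an edge set $F\subset F_1$, an injection $\pi$ of the slots into $\{3,\dots,p\}$, a sign $\sigma^{(i)}_u$ for each slot and task, and a set of *active* slots. The terminals are fixed by $\pi$, active, and have sign $+1$. The covariance $\Sigma^{(i)}$ has unit diagonal. For each edge $uv\in F$ with both ends active, its $(\pi(u),\pi(v))$ entry is $\sigma_u^{(i)}\sigma^{(i)}_v$ times the edge weight. All other entries are zero.

**Lemma 3.1.** *Every chain model lies in $\mathcal C(p,d,M)$. If $F=F_0$, then $\Omega^{(i)}_{12}=0$. If $F=F_1$ and each position has at least $(1-\frac1{2M})m$ active slots, then $\Omega_{12}^{(i)}\le-3\kappa$, and this value depends on neither $i$, $\pi$ nor the signs.*

A slot has covariance of order $m^{-1/2}$ with the normalized signed sum of the preceding position. It can therefore be found once that position is known. Its covariance with a single slot is at most $1/m$, which is invisible when $n\sqrt K\ll m^2$. This forces the layers to be discovered one at a time.

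## 4 Connecting to Relevant Studies

**Elementary and screening estimators:** The works [1, 2] give sufficient conditions for particular formulas. Covariance screening for multiple sGGMs appears in [6], and iterated screening for regression in [7]. The $\sqrt K$ gain from summing quadratic statistics over tasks is familiar from chi-square tests of a shared edge [8]. We know of no earlier lower bound on the number of rounds needed for these problems.

**Oracle lower bounds:** The chain is a sparse lifting of Nesterov's tridiagonal quadratic [9]. Hiding successive directions at random is a standard device in lower bounds for local oracles [10, 11]. Those bounds do not apply to statistical queries, which give global information: a single round returns every entry of $\Sigma$. Indeed, our lower bound disappears above the $d^2$ threshold.

**Statistical queries:** Adaptive and non-adaptive queries were separated for Boolean concept classes in [12, 13]. Running gradient methods through statistical queries is due to [14]. Our proof uses the correlation method of [4] and a Hermite argument of the kind used in [16]. The $d$ versus $d^2$ scale comes from sparse PCA [15]. There it is conjectured to limit all polynomial-time algorithms. Here it limits only those with few rounds.

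**Low-degree polynomials:** Schramm and Wein [17] developed low-degree bounds for estimation. Efficient algorithms are known to beat such bounds in other settings [18, 19, 20, 21]. The closest is Koehler and Mossel [18], where the degree needed for reconstruction on a tree grows exponentially with its depth. In Theorem 5.4 the problem is Gaussian precision estimation, and the successful algorithm is a first-order convex method.

## 5 Theoretical Analysis

All statements assume (C-Range). We say that an estimator *succeeds* if it is $\kappa$-accurate with probability $1-o(1)$ on every member of $\mathcal C(p,d,M)$. It *fails* if it is $\kappa$-accurate with probability at most $1/2+o(1)$ on some member.

### 5.1 Rounds of screening

**Theorem 5.1.**

*(a) If $n\sqrt K\le d^{2-\epsilon}$, every screening estimator of order $k\le d^{\epsilon/2}$ and level $\alpha\le d^{-2-\epsilon}$ with fewer than $L$ rounds fails.*

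*(b) Method I succeeds. It has order $1$, level $1/p$ and $O(\sqrt M\log(1/\kappa))$ rounds, and it runs in polynomial time.*

*(c) If $n\sqrt K\ge d^{2+\epsilon}$, Method II succeeds. It has order $2$, level $1/p$ and one round.*

The hard instances have a sparse covariance as well as a sparse precision matrix. Covariance sparsity therefore does not avoid part (a).

**Corollary 5.2.** *If $n\sqrt K\le d^{2-\epsilon}$, FASJEM fails for every covariance threshold $\lambda\ge5\sqrt{\log(pK)/n}$ and every fixed choice of its other parameters.*

*Proof.* Declare a pair $u,v$ significant if, in some task, $|\widehat\Sigma^{(i)}_{uv}|>\lambda$ and both columns have squared norm at most $4n$. When one column is noise, this has probability at most $2Ke^{-n\lambda^2/8}\le p^{-2}/2$. Testing all pairs, including those with a terminal, is therefore one round of order $2$ and level $1/p$.

With probability $1-o(1)$ all columns satisfy the norm condition. The thresholded matrices are then block diagonal with respect to $S_1$ and its complement. FASJEM's program splits over entries, so its $(1,2)$ output is a function of $X_{S_1}$. Apply Theorem 5.1(a). $\square$

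### 5.2 Rounds of statistical queries

**Theorem 5.3.** *Let $K=1$ and use the oracle $\mathrm{VSTAT}(n)$.*

*(a) If $n\le d^{2-\epsilon}$, every algorithm with at most $L$ rounds and at most $\exp(d^{\epsilon/4})$ queries fails for some valid oracle.*

*(b) $O(\sqrt M\log(1/\kappa))$ rounds of $p$ queries suffice for every valid oracle.*

*(c) If $n\ge d^{2+\epsilon}$, one round of $p^2$ queries suffices for every valid oracle.*

### 5.3 Degree of polynomial estimators

**Theorem 5.4.** *Let $n\sqrt K\le d^{2-\epsilon}$ and $D=\min\{d^{\epsilon/8},(1+\epsilon/8)^{L-1}\}$. There are priors $\Pi_0,\Pi_1$ on $\mathcal C(p,d,M)$ with the following properties. Under $\Pi_0$, all $\Omega^{(i)}_{12}$ vanish. Under $\Pi_1$, all of them are at most $-3\kappa$ with probability $1-o(1)$. Every polynomial $f$ of degree at most $D$ in the $nKp$ data entries satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le d^{-\epsilon/2}\sqrt{\operatorname{Var}_0f}.$$

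For $\kappa=d^{-c}$ we have $D=d^{\Omega(1)}$, even when $M=2$. Method I distinguishes the two priors with probability $1-o(1)$.

### 5.4 Scope

The window $d^{2-\epsilon}<n\sqrt K<d^{2+\epsilon}$ is not covered. The hard instances contain weak edges, so we prove nothing about graph recovery when every edge is strong. Rounds count accesses to new data, and the final program (3.2) may itself be solved iteratively. We prove no depth lower bound for unrestricted circuits. Finally, the null distribution in Theorem 5.4 is not a product measure, so the theorem does not address low-degree conjectures that require one.

# Appendix

## S:1 Useful lemmas

**Proof of Lemma 3.1.** The unsigned weighted adjacency matrix of $F_1$ acts as $a$ times the adjacency matrix of a path on the span of the terminals and the normalized position indicators. It vanishes on the orthogonal complement, so its norm is at most $2a$. It dominates $\Sigma^{(i)}-I$ entrywise in absolute value. Hence $\|\Sigma^{(i)}-I\|\le1-1/M$.

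Outside a common block of size $2Lm+2\le d+1$, each $\Sigma^{(i)}$ is the identity. This gives the degree bound. Under $F_0$ the terminals lie in different components, so $\Omega^{(i)}_{12}=0$.

Now take $F=F_1$. Conjugation by the signs does not change $\Omega_{12}$, so set them to $+1$ and write $\Sigma=I+A$. Every walk between the terminals has odd length, so $-\Omega_{12}=\sum_t(A^t)_{12}$. On the normalized indicators of the active sets, $A$ is a weighted path with $N=2L+2$ nodes. All its weights are at least $a'=(1-\frac1{2M})a$, and lowering them to $a'$ can only decrease the sum.

Put $\delta=\sqrt{1-4a'^2}$, $x=(1+\delta)/2$ and $y=(1-\delta)/2$, so that $xy=a'^2$. The cofactor formula for the constant tridiagonal matrix gives
$$-\Omega_{12}\ge\frac{\delta\,a'^{N-1}}{x^{N+1}-y^{N+1}}\ge\delta\,(y/x)^{L+1/2}.$$
We have $1/M\le\delta^2\le3/M$ and $\delta\le0.93$. Therefore $\log(x/y)\le4\delta\le7/\sqrt M$, and
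$$-\Omega_{12}\ge M^{-1/2}e^{-11L/\sqrt M}\ge\kappa^{1/2+11/40}\ge3\kappa .\qquad\square$$

Let $Q=N(0,\Sigma)$. For symmetric $B$ with $\|B\|<1$, let $\ell_B$ be the density of $N(0,\Sigma^{1/2}(I+B)\Sigma^{1/2})$ with respect to $Q$. A Gaussian integral gives
$$\mathbb E_Q[\ell_B\ell_{B'}]=\det(I-BB')^{-1/2}.\tag{S:1–1}$$

**Lemma S:1.1.** *Let $\Sigma_1,\dots,\Sigma_K\succeq I/M$. Let $E_1,\dots,E_K$ be independent random symmetric matrices with mean zero and $\|E_i\|_F\le\rho/M$. Suppose $n\sqrt K\rho^2\le1/2$. Let $Q$ be the law of $n$ samples from each $N(0,\Sigma_i)$. Let $P$ be the law of $n$ samples from each $N(0,\Sigma_i+E_i)$, averaged over the $E_i$. Then $\mathbb E_Q(dP/dQ)^2\le e$.*

*Proof.* Put $B_i=\Sigma_i^{-1/2}E_i\Sigma_i^{-1/2}$, so $\|B_i\|_F\le\rho$. Let $B_i'$ be an independent copy. By (S:1–1), the second moment equals $\prod_i\mathbb E\det(I-B_iB_i')^{-n/2}$.

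Since $|\operatorname{tr}(B_iB_i')^t|\le\rho^{2t}$ and $\rho^2\le1/2$,
$$-\log\det(I-B_iB_i')\le\operatorname{tr}(B_iB_i')+\rho^4 .$$
The trace has mean zero and lies in $[-\rho^2,\rho^2]$. By Hoeffding's lemma, each factor is at most $\exp(n^2\rho^4/8+n\rho^4/2)$. The product is at most $e$. $\square$

## S:2 Proof of the upper bounds

**Lemma S:2.1.** *Every point visited by Algorithm 1 has norm at most $2M$. If all gradients have $\ell_\infty$ error at most $\tau=\kappa/(CM\sqrt s)$, the output satisfies $\|w-\omega\|_2\le\kappa$.*

*Proof.* Each stage increases the norm by at most its radius, and the radii sum to at most $2M$.

For accuracy we use [5, Theorem 2.2]. Let $g$ be convex with a $2$-Lipschitz gradient on a compact convex set $\mathcal Q$. Suppose every gradient error $e$ satisfies $|\langle e,x-x'\rangle|\le\delta$ for all $x,x'\in\mathcal Q$. Then $t$ steps from $w$ produce a point whose objective gap is at most $C(\|x^*-w\|_2^2/t^2+\delta)$, where $x^*$ is the minimizer on $\mathcal Q$.

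Suppose that $w$ is $s$-sparse and $\|w-\omega\|_2\le\varrho$, which holds initially. Then $\omega\in\mathcal Q$, and we may take $\delta=2\sqrt{2s}\,\varrho\tau$. The function $g$ is $M^{-1}$-strongly convex, so the result $x$ of step 2 satisfies
$$\|x-\omega\|_2^2\le CM\big(\varrho^2/t^2+\sqrt s\,\varrho\tau\big)\le\varrho^2/16 .$$
The last inequality uses $\varrho>\kappa$ and sufficiently large constants in $t$ and $\tau$. Keeping the $s$ largest entries at most doubles the distance to the $s$-sparse vector $\omega$. So the hypothesis holds again with $\varrho/2$. $\square$

**Lemma S:2.2.** *If $|w^T(\widehat\Sigma-\Sigma)w|\le\delta$ on $\mathcal K$, the solution of (3.2) satisfies $\|\widehat w-\omega\|_2^2\le2M\|\omega_{S^c}\|_2^2+2M\delta$.*

*Proof.* The restriction $\omega_S$ is feasible, so $g(\widehat w)\le g(\omega_S)+\delta$. Now use $g(w)-g(\omega)=\frac12(w-\omega)^T\Sigma(w-\omega)$ and the eigenvalue bounds. $\square$

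**Proof of Theorem 5.1(b).** A Gaussian tail bound and a union bound over tasks show that (3.1) has level $1/p$.

The steps of [5] are projections onto $\mathcal Q$ and convex combinations. They take polynomial time. They keep all points supported on the admitted set, because setting a coordinate outside that set to zero preserves $\mathcal Q$. Thus $y^{(i)}$ is a function of the state.

Each $x^{(i)}$ is independent of the current batch and has norm at most $2M$. Put $\tau'=CM\sqrt{\log(pKR)/n'}$. By Bernstein's inequality, with probability $1-o(1)$ the following hold in all rounds and tasks:

- every $\langle X_v^{(i)},y^{(i)}\rangle/n'$ is within $\tau'$ of $(\Sigma^{(i)}x^{(i)})_v$;
- $\|y^{(i)}\|_2\le CM\sqrt{n'}$.

By (3.1), every discarded empirical coordinate is then at most $C\tau'$ in absolute value. So all gradients have $\ell_\infty$ error at most $C\tau'\le Cd^{2c-1/2-\epsilon/2}$. This is below $\tau\ge d^{-2c-1/2}/C$, and Lemma S:2.1 applies. $\square$

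**Proof of Theorem 5.1(c).** Fix a pair $u,v$ and let $\gamma^{(i)}_{uv}$ be its correlation in task $i$. Both $\xi_i$ and $\xi_i'$ have mean $\mu_i=\frac2\pi\arcsin\gamma^{(i)}_{uv}$. They are independent and sub-Gaussian with variance proxy $C/n$.

Expand $\xi_i\xi_i'$ around $\mu_i^2$. The linear terms sum to a sub-Gaussian variable with variance proxy $C\sum_i\mu_i^2/n$. The quadratic terms are independent, centered and sub-exponential with scale $C/n$. Hence, with probability at least $1-p^{-3}$,
$$\Big|Y_{uv}-\sum_i\mu_i^2\Big|\le\frac12\sum_i\mu_i^2+\theta .\tag{S:2–1}$$
If one column is noise, the sign products are independent and uniform whatever the other column is. Then (S:2–1) holds with $\mu_i=0$, which gives level $1/p$.

With probability $1-o(1)$, (S:2–1) holds for all pairs. For $u\notin S$ and every $v\ne u$, it gives $\sum_i\mu_i^2\le4\theta$, and so $\sum_i(\gamma_{uv}^{(i)})^2\le10\theta$.

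Let $J$ be the union of the supports of the $\omega^{(i)}$, so $|J|\le s$. For $u\in J\setminus S$ we have $(\Sigma\omega)_u=0$ in each task. By Cauchy–Schwarz,
$$\omega_u^2=\Sigma_{uu}^{-2}\Big(\sum_{v\in J\setminus u}\Sigma_{uv}\omega_v\Big)^2\le4M^4\sum_{v\in J\setminus u}\gamma_{uv}^2 .$$
Summing over $u$ and averaging over tasks yields
$$\frac1K\sum_i\|\omega^{(i)}_{S^c}\|_2^2\le\frac{CM^4d^2\log p}{n\sqrt K}.$$

Next apply Gaussian covariance concentration [23, Section 4.7] to every set of $2s$ coordinates in every task. With probability $1-o(1)$, all $s$-sparse unit vectors $x,x'$ satisfy $|x^T(\widehat\Sigma^{(i)}-\Sigma^{(i)})x'|\le C\sqrt{s\log(pK)/n}$. The set $\mathcal K$ lies in $2M$ times the convex hull of such vectors [22, Lemma 3.1]. Lemma S:2.2 now gives
$$\frac1K\sum_i\|\widehat w^{(i)}-\omega^{(i)}\|_2^2\le\frac{CM^5d^2\log p}{n\sqrt K}+CM^3\sqrt{\frac{d\log(pK)}n}.$$
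The right side is at most $Cd^{6c-\epsilon}+Cd^{4c-\epsilon/2}\le\kappa^2$. $\square$

**Proof of Theorem 5.3(b), (c).** Let $Z\sim N(0,\Sigma)$ and $\|x\|_2\le2M$. Clip $Z_v\,Z^Tx$ at $\pm CM\log n$ and rescale it to $[0,1]$. One query then estimates $(\Sigma x)_v$ within $CM\log n/\sqrt n\le\tau$. Lemma S:2.1 gives (b).

In the same way, one round estimates every entry of $\Sigma$ within $C\log n/\sqrt n$. Apply Lemma S:2.2 to this estimate with $S=[p]$ and $\delta=CsM^2\log n/\sqrt n$. For $n\ge d^{2+\epsilon}$ we have $2M\delta\le\kappa^2$, which gives (c). $\square$

## S:3 Proof of Theorem 5.1(a)

Take $m=\lfloor(d-1)/(2L)\rfloor\ge d^{1-c}/4$, any fixed $\pi$, all slots active, and independent uniform signs. Let $F$ be $F_0$ or $F_1$. Let $U_r$ be the set of variables in layers $r,\dots,L$. We show that, with probability $1-o(1)$,
$$S_r\cap U_{r+1}=\emptyset\quad\text{for all }r\le L-1 .\tag{S:3–1}$$

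This is true for $r=0$. Fix $r\ge1$ and let $O=[p]\setminus U_r$. The *reduced run* executes the first $r-1$ rounds while ignoring every test whose set meets $U_r$. Its state depends only on $X_O$. It equals the true state whenever $S_{r-1}\cap U_r=\emptyset$.

Let $A\subset U_r$ have size at most $k$ and meet $U_{r+1}$. Let $\mathcal E_A$ be the event that, from the reduced state, some round-$r$ test with $T\cap U_r=A$ fires. This event depends only on $X_{O\cup A}$. If (S:3–1) first fails in round $r$, some $\mathcal E_A$ occurs.

Choose $v\in A\cap U_{r+1}$ and condition on all signs except those of $v$. Let $P$ be the law of $X_{O\cup A}$, and let $Q$ be that law after deleting the edges at $v$. Under $Q$, the column $X_v$ is standard normal and independent of the others. The level condition gives
$$Q(\mathcal E_A)\le\sum_{t\ge0}\binom pt\alpha p^{1-|A|-t}\le e\,\alpha p^{1-|A|}.$$

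The variable $v$ has no edge into $O$, and it has at most $k$ edges into $A$, each of weight $a/m$. Its signs make the perturbation from $Q$ to $P$ have mean zero. Lemma S:1.1 applies with $\rho^2=M^2k/(2m^2)$, because $n\sqrt KM^2k\le d^{2-\epsilon/2+2c}\le m^2$. By Cauchy–Schwarz,
$$P(\mathcal E_A)\le e\sqrt{\alpha p}\;p^{-|A|/2}.$$
Since $|U_r|\le d$, the sum over nonempty $A$ is at most
$$e\sqrt{\alpha p}\,\big[(1+p^{-1/2})^d-1\big]\le6d\sqrt\alpha .$$
Summing over rounds bounds the failure probability in (S:3–1) by $6Ld^{-\epsilon/2}=o(1)$.

On the event (S:3–1), an estimator with fewer than $L$ rounds returns the same output as the run that ignores $U_L$. That run has the same law under $F_0$ and $F_1$, because the bridge lies inside layer $L$. By Lemma 3.1, no output is $\kappa$-accurate in both cases. The two success probabilities, averaged over signs, therefore sum to at most $1+o(1)$. $\square$

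## S:4 Proof of Theorem 5.3(a)

Put
$$t=\lceil\log n\rceil+1,\qquad G=\lceil8M^2t^2\rceil,\qquad h=\Big\lfloor\frac{d-1}{2LG}\Big\rfloor,\qquad m=Gh .$$
All slots are active, all signs are $+1$, and $\pi$ is uniform. Split each position into $G$ *cells* of size $h$. A *tile* is the set of all edges between two cells in consecutive positions. There are at most $2LG^2$ tiles. For a query $\phi$, let $q_F$ be its mean under the edge set $F$.

**Lemma S:4.1.** *Let $F$ consist of the terminal edges and some tiles. Let $F'$ add one tile, between cells $I$ and $J$. Fix $\phi$, and fix $\pi$ outside $I\cup J$. For every integer $z\ge1$, with probability at least $1-2h^22^{-z}$ over the rest of $\pi$,*
$$\Big|\sqrt{q_{F'}+1/n}-\sqrt{q_F+1/n}\Big|\le4z/h .$$

*Proof.* Let $Q$ be the law of one sample after deleting all edges at $I\cup J$. It does not depend on where $I\cup J$ is placed. Norms and inner products below are in $L^2(Q)$. Let $\ell$ and $\ell'$ be the densities for $F$ and $F'$, and put $\psi_\pi=\ell'-\ell$.

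*Step 1: size of the perturbation.* Each slot's row of edge weights has squared norm at most $1/(2m)$. Both covariances therefore differ from that of $Q$ by at most $\sqrt{2/G}$ in Frobenius norm. After whitening, the perturbations have Frobenius norm at most $M\sqrt{2/G}\le1/(2t)\le1/4$. By (S:1–1), $\|\ell-1\|$ and $\|\ell'-1\|$ are at most $1/2$. Hence $\|\psi_\pi\|\le1$.

Let $\lambda_j$ be the eigenvalues of the whitened perturbation for $F$. Since $|t\lambda_j|\le1/2$,
$$\mathbb E_Q\ell^{1-t}=\prod_j(1+\lambda_j)^{t/2}(1+t\lambda_j)^{-1/2}\le\exp\Big(\frac{t^2}2\sum_j\lambda_j^2\Big)\le e^{1/8}.$$
Hölder's inequality and $n^{1/t}\le e$ now give
$$\|\phi\|^2\le\mathbb E_Q\phi\le q_F^{1-1/t}\big(\mathbb E_Q\ell^{1-t}\big)^{1/t}\le4(q_F+1/n).\tag{S:4–1}$$

*Step 2: correlation of two placements.* Let $Y$ collect the terminals and the slots outside $I\cup J$. Let $Z\in\mathbb R^2$ be the normalized sums over $\pi(I)$ and $\pi(J)$. Then $\psi_\pi$ is a function of $(Y,Z)$. Under $Q$, the vector $Z$ is standard normal and independent of $Y$.

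The models $F$ and $F'$ have the same law of $Y$ and the same $\operatorname{Cov}(Z,Y)$. So, given $Y$, the function $\psi_\pi$ is orthogonal to all affine functions of $Z$.

Let $\pi'$ be another placement, and let $o$ be the size of the overlap of the two images of $I\cup J$. The cross-covariance $\Xi$ of $Z$ and $Z'$ has norm at most $\min(1,o/h)$. It acts on Hermite polynomials of degree $j$ as $\Xi^{\otimes j}$, and only degrees $j\ge2$ occur. Conditioning on $Y$ and applying Cauchy–Schwarz gives
$$|\langle\psi_\pi,\psi_{\pi'}\rangle|\le\min\{1,(o/h)^2\}.$$
For fixed $\pi$ and uniform $\pi'$, we also have $\Pr(o\ge z)\le(8h^2/p)^z\le2^{-z}$.

*Step 3: few placements affect the query.* Let $\mathcal B$ be the set of placements with $\langle\psi_\pi,\phi\rangle>(2z/h)\|\phi\|$. If it has probability $\beta>0$, then
$$(2z/h)^2\le\big\|\mathbb E[\psi_\pi\mid\mathcal B]\big\|^2\le(z/h)^2+2^{-z}/\beta .$$
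Hence $\beta\le h^22^{-z}$. The same holds for $-\psi_\pi$. Outside these two sets, (S:4–1) gives $|q_{F'}-q_F|\le(4z/h)\sqrt{q_F+1/n}$, which implies the claim. $\square$

For $1\le r\le L$, let $F^{(r)}$ be the set of edges of $F_0$ with both ends in layers at most $r$. In the *ideal run*, every query of round $r$ is answered by $q_{F^{(r)}}$. Fix the algorithm's randomness. By induction, the queries of round $r$ depend on $\pi$ only through layers at most $r-1$.

Pass from $F^{(r)}$ to $F_0$, and then to $F_1$, one tile at a time. Each added tile lies in layers at least $r$. So Lemma S:4.1 applies to it for each round-$r$ query $\phi$, and also for $1-\phi$. Take
$$z=\Big\lfloor\frac h{64LG^2\sqrt n}\Big\rfloor\ge\frac{d^{\epsilon/2}}{CL^2M^6\log^6d}-1\ge\frac{d^{0.3\epsilon}}{C\log^6d}-1 .$$
A union bound over tiles and over the $\exp(d^{\epsilon/4})$ queries shows that all these estimates hold with probability $1-o(1)$.

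Let $q$ be the true mean under either $F_0$ or $F_1$, and let $q^\circ$ be the ideal answer. Replacing $\phi$ by $1-\phi$ if necessary, assume $q\le1/2$. Adding the tile estimates gives
$$\big|\sqrt{q+1/n}-\sqrt{q^\circ+1/n}\big|\le\frac1{8\sqrt n}.$$
Therefore
$$|q-q^\circ|\le\frac14\sqrt{\frac qn}+\frac{17}{64n}\le\max\Big\{\frac1n,\sqrt{\frac{q(1-q)}n}\Big\}.$$

Let the oracle return the ideal answer whenever it is valid, and the true mean otherwise. With probability $1-o(1)$, the algorithm sees the same transcript under $F_0$ and $F_1$. Lemma 3.1 and averaging over $\pi$ finish the proof. $\square$

## S:5 Proof of Theorem 5.4

Take $m=\lfloor(d-1)/(2L)\rfloor$, a uniform $\pi$ and independent uniform signs. Make each slot inactive independently with probability $\eta=1/(4M)$. The priors $\Pi_0$ and $\Pi_1$ use $F_0$ and $F_1$. The probability that some position loses more than $2\eta m$ slots is at most $2Le^{-\eta m/3}=o(1)$. Lemma 3.1 therefore gives the claims about $\Omega_{12}^{(i)}$.

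We may assume $\mathbb E_0f=0$. Write $\|f\|_0^2=\mathbb E_0f^2$ and $b=1+\epsilon/8$.

**Step 1: expansion over edges.** Given $\pi$, the signs and the active set, let $P_F$ be the law of the data under the edge set $F$. For $\Gamma\subset F_1$ define the signed measure
$$\Delta_\Gamma=\sum_{\Gamma'\subset\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}P_{\Gamma'},\qquad\text{so that}\qquad P_F=\sum_{\Gamma\subset F}\Delta_\Gamma .$$
Let $\widehat f(\Gamma)$ be $\int f\,d\Delta_\Gamma$, averaged over $\pi$, the signs and the active set. By Isserlis' formula, $\int f\,dP_F$ is a polynomial of degree at most $D/2$ in the edge indicators. So $\widehat f(\Gamma)=0$ whenever $\Gamma$ touches more than $D$ vertices. Moreover,
$$\mathbb E_1f-\mathbb E_0f=\sum_{\Gamma\cap E^*\ne\emptyset}\widehat f(\Gamma).\tag{S:5–1}$$

**Step 2: exploration from the bridge.** For $\Gamma$ in this sum, let $W_0$ be the set of endpoints of $\Gamma\cap E^*$. Let $W_{j+1}$ be $W_j$ together with its $\Gamma$-neighbours. Stop at the first index $j^*$ with $|W_{j^*+1}|\le b|W_{j^*}|$.

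If $\Gamma$ touches at most $D$ vertices, then $j^*\le L-2$. Otherwise we would have $|W_{L-1}|>2b^{L-1}>D$. Call a stopped sequence $(W_0,\dots,W_{j^*+1})$ *admissible* if $j^*\le L-2$ and $|W_{j^*+1}|\le D$. Its *class* is the set of all $\Gamma$ that produce it. Admissible classes are disjoint and contain all nonzero terms of (S:5–1).

Fix an admissible class, and write $W=W_{j^*}$, $W'=W_{j^*+1}$ and $w=|W|\ge2$. Because $j^*+1\le L-1$, the set $W'$ contains no terminal. An edge set $\Gamma$ belongs to the class exactly when two conditions hold:

1. Its bridge edges lie inside $W_0$, and for each $j\le j^*$ its edges that meet $W_j$ lie inside $W_{j+1}$.
2. Each $v\in W_0$ has a bridge edge in $\Gamma$, and each $v\in W_{j+1}\setminus W_j$ has an edge of $\Gamma$ into $W_j$.

The first condition confines $\Gamma$ to a set of allowed edges. The second imposes one requirement for each vertex of $W'$. Apply inclusion–exclusion to these requirements, and use $\sum_{\Gamma\subset F}\Delta_\Gamma=P_F$. This gives
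$$\nu:=\sum_{\Gamma\in\text{class}}\Delta_\Gamma=\sum_{U\subset W'}(-1)^{|U|}P_{F_U},\tag{S:5–2}$$
where $F_U$ is the set of allowed edges that meet no requirement of a vertex in $U$.

Let $F_\star$ be $F_0$ with all edges at $W$ removed. Neither condition restricts the edges that avoid $W$, except to exclude bridge edges. So each $F_U$ is $F_\star$ together with some edges that meet $W$ and lie inside $W'$.

**Step 3: bound for one class.** Condition on the active set, and on $\pi$ and the signs outside $W$. Average all measures over the signs of $W$. Put $Q=P_{F_\star}$, which does not depend on the placement of $W$, and let $\psi_\pi=d\nu/dQ$.

Each $P_{F_U}$ is obtained from $Q$ by a mean-zero perturbation with at most $D^2$ entries per task, each of size at most $a/m$. Lemma S:1.1 applies with $\rho^2=M^2D^2/(4m^2)$, because $n\sqrt KM^2D^2\le d^{2-3\epsilon/4+2c}\le m^2$. By (S:5–2),
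$$\|\psi_\pi\|_{L^2(Q)}\le2^{bw}\sqrt e .$$

Every $\Gamma$ in the class has an edge at every $v\in W$. Integrating out $X_{\pi(v)}$ cancels the terms of $\Delta_\Gamma$ in pairs, with and without that edge. So $\psi_\pi$ has conditional mean zero given all columns other than $\pi(v)$.

If $\pi(W)\ne\pi'(W)$, choose $v\in W$ with $\pi(v)\notin\pi'(W)$. Then $\psi_{\pi'}$ does not depend on $X_{\pi(v)}$, and so $\psi_\pi\perp\psi_{\pi'}$. At least $p/2$ coordinates are available for $W$. Two independent placements thus have the same image with probability at most $(2D/p)^w$. It follows that
$$\|\mathbb E_\pi\psi_\pi\|_{L^2(Q)}\le2^{bw}\sqrt e\,(2D/p)^{w/2}.$$

Averaged over the conditioning, $Q$ is the data law under $\Pi_0$ given that all of $W$ is inactive. That event has probability $\eta^w$. Hence the average of $\|f\|^2_{L^2(Q)}$ is at most $\eta^{-w}\|f\|_0^2$. By Cauchy–Schwarz,
$$\Big|\sum_{\Gamma\in\text{class}}\widehat f(\Gamma)\Big|\le2^{bw}\sqrt e\,\Big(\frac{8MD}p\Big)^{w/2}\|f\|_0 .$$

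**Step 4: summation.** A stopped sequence is determined by the slots of $W'$ and the step at which each first appears. So there are at most $(2dL)^{bw}$ admissible classes with $|W|=w$. Put
$$\zeta=(4dL)^b(8MD/p)^{1/2}.$$
Using $L,M\le d^c$, $D\le d^{\epsilon/8}$ and $p\ge d^{2+\epsilon}$, we get $\zeta\le Cd^{-0.27\epsilon}$. By (S:5–1),
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt e\sum_{w\ge2}\zeta^w\,\|f\|_0\le4\zeta^2\|f\|_0\le d^{-\epsilon/2}\|f\|_0 .\qquad\square$$
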